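# On Affine Equivariant Multivariate Quantiles With A Selected Coordinate System

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transformation retransformation (TR) $l_p$-quantiles are computed in a coordinate system formed by $d+1$ observations. Their Bahadur representation has been studied with these observations fixed in advance, although in practice they are found by searching the sample. For $d\ge2$, $1\le p<\infty$ and suitably regular densities, we prove a representation that is uniform over compact sets of transformation matrices and quantile indices, and so covers the selected system. The remainder is almost surely $O(n^{-1}\log\log n)$ if $p>3/2$ and $d\ge3$. For $p<3/2$ the sharp power is $n^{-(2p+1)/4}$, which corrects a published rate.

For polynomially decaying densities we then obtain the limit law of the selected system and the unconditional limit law of the quantile. Here the search uses the sample covariance matrix, with finite fourth moments, if $d\le4$, and any $\sqrt n$-consistent shape estimate if $d\ge5$. In this setting, for unimodal elliptical distributions, quantiles with $p\ne2$ and a small nonzero index have random limits. Noncentral quantiles with $p=2$ are $\sqrt n$-consistent if and only if $d\le4$.

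**Keywords and Phrases:** Bahadur representation, data-driven coordinate system, geometric quantiles, Poisson approximation, transformation retransformation.

## 1 Introduction

The geometric quantiles of Chaudhuri (1996) and Koltchinskii (1997) extend univariate quantiles to $\mathbb R^d$, but they are not affine equivariant. One remedy is to work in the data-driven coordinates of Chaudhuri and Sengupta (1993) and then transform back. This was done for medians by Chakraborty and Chaudhuri (1996) and Chakraborty, Chaudhuri and Oja (1998), and for all $l_p$-quantiles by Chakraborty (2001). The main results of the last paper, its Theorems 3.1 and 3.2, are Bahadur representations conditional on a *fixed* set $\alpha$ of $d+1$ observations. The remainder is stated to be $O\{(\log n/n)^{3/4}\}$ for $p=1$. For $p>1$ it is stated to be $O(\log n/n)$ if $d\ge3$, and $o(n^{-b})$ for every $b<1$ if $d=2$.

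The recommended estimator, however, uses a set $\hat\alpha$ that optimizes a criterion over about $n^{d+1}$ candidates. Given $\hat\alpha$, the other observations are no longer independent, so the conditional theory does not apply. Chakraborty and Chaudhuri (1998) showed for the coordinatewise median that the conditional generalized variance, evaluated at the selected set, approaches its optimum. This does not give the distribution of the estimator. Möttönen, Nordhausen and Oja (2010) treated the spatial median of a symmetric distribution standardized by a $\sqrt n$-consistent scatter matrix. We shall see that the selected coordinates do not even provide such a matrix when $d\ge5$.

For non-random coordinates, fine results on the remainder are due to Niemiro (1992), Koltchinskii (1994), Arcones and Mason (1997) and Arcones (1998). The exponent $(2p+1)/4$ and the critical value $p=3/2$ are familiar from the work of Arcones (1996) on $L_p$ regression. We know of no representation or limit distribution for TR quantiles based on $\hat\alpha$.

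This paper supplies both. Section 2 gives the definitions. In Section 3 we first prove a uniform representation, and show that the published rate fails for $1<p<3/2$. We then find the limit law of the selected coordinates. Their orientation stays random, and their shape misses its target by an amount of exact order $n^{-\kappa}$, where
$$\kappa=\frac{2(d+1)}{(d-1)(d+2)}.$$
Note that $\kappa>1/2$ exactly when $d\le4$. Section 4 draws the consequences for elliptical distributions, and the Appendix contains the proofs.

Poisson limits for extremes of $U$-statistics go back to Silverman and Brown (1978); see also Schulte and Thäle (2012). The additional difficulty here is that the target of the search is computed from the same sample. For $d\le4$ we handle this by holding back a small fraction of the data, in the spirit of sprinkling in percolation. For $d\ge5$ we use a change of measure of Le Cam's type.

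## 2 TR $l_p$-Quantiles And The Selection Rule

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ and density $h$ on $\mathbb R^d$, $d\ge2$. Write $P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(P_n-P)$. The Euclidean and Frobenius norms are denoted by $|\cdot|$. Let $1\le p<\infty$ and $1/p+1/q=1$.

For an invertible matrix $A$ and $\|u\|_q<1$, put $v(A,u)=\|u\|_qA^{-1}u/\|A^{-1}u\|_q$, with $v(A,0)=0$. For $I\subset\{1,\dots,n\}$, let $\hat Q_n(A,u,I)$ be any minimizer of
$$\sum_{i\notin I}\big\{\|A^{-1}(X_i-Q)\|_p+v(A,u)^TA^{-1}(X_i-Q)\big\}.\tag{2.1}$$
The population quantile $Q(A,u)$ minimizes
$$E\{\|A^{-1}(X-Q)\|_p-\|A^{-1}X\|_p\}-v(A,u)^TA^{-1}Q .$$
Both are unchanged when $A$ is multiplied by a positive number.

A *frame* $\alpha=(i_0;i_1,\dots,i_d)$ consists of $d+1$ distinct indices with $i_1<\dots<i_d$. Thus any observation may serve as the origin. The matrix $\mathbf X(\alpha)$ has columns $X_{i_j}-X_{i_0}$, and $\mathbf X^*(\alpha)=|\det\mathbf X(\alpha)|^{-1/d}\mathbf X(\alpha)$. Let $\hat\Sigma$ be a scatter estimate and $\hat\Sigma^*=(\det\hat\Sigma)^{-1/d}\hat\Sigma$. Following Chakraborty (2001), we set
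$$\hat\alpha=\arg\min_\alpha\operatorname{tr}\{\mathbf X^*(\alpha)^T\hat\Sigma^{*-1}\mathbf X^*(\alpha)\},\qquad \hat Q_n(u)=\hat Q_n(\mathbf X(\hat\alpha),u,\hat\alpha).\tag{2.2}$$

## 3 Large Sample Properties: Main Results

Let $\varphi(y)$ have coordinates $\operatorname{sign}(y_l)(|y_l|/\|y\|_p)^{p-1}$, with $\varphi(0)=0$. It is a subgradient of $\|\cdot\|_p$ at $y$. For $p>1$ let $\Psi$ be the Hessian of $\|\cdot\|_p$.

With $Y=A^{-1}(X-Q)$, put $D(A,Q)=E\Psi(Y)$ if $p>1$. If $p=1$, let $D(A,Q)$ be diagonal, with entries twice the marginal densities of $Y$ at zero. Define
$$\psi_{A,u}(x)=A\,D(A,Q(A,u))^{-1}\big[\varphi\{A^{-1}(x-Q(A,u))\}+v(A,u)\big],\qquad V(A,u)=P\psi_{A,u}\psi_{A,u}^T .$$
We shall use the decay condition
$$h(x)\le C(1+|x|)^{-a}\quad\text{for some }a>d.\tag{3.1}$$

**Condition A.** If $p=2$ or $p\ge3$, $h$ is bounded on compact sets. If $2<p<3$, (3.1) holds. If $1\le p<2$, (3.1) holds, and $h$ is positive and continuously differentiable with $|\nabla h(x)|\le C(1+|x|)^{-a}$.

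For $p=2$ and $p\ge3$ this is the assumption of Chakraborty (2001). For other $p$ it is stronger, because the norm is less smooth at the coordinate hyperplanes. Normal and $t$ densities satisfy it for every $p$.

### 3.1 A Uniform Bahadur Representation

For $p\ge3/2$ let $\ell=\mathbf 1\{d=2\}+\mathbf 1\{p=3/2\}$. Put
$$r_n=\begin{cases}n^{-1}\log\log n,& p>3/2\text{ and } d\ge3,\\ n^{-1}(\log n)^{(\ell+1)/2}\log\log n,& p\ge3/2\text{ and } \ell\ge1,\\ n^{-(2p+1)/4}(\log n)^{1/2}(\log\log n)^{(2p-1)/4},&1\le p<3/2.\end{cases}$$

**Theorem 3.1** *Assume Condition A. Let $\mathcal K$ be a compact set of invertible matrices and let $\beta<1$. Write*
$$\hat Q_n(A,u,I)-Q(A,u)=\frac1n\sum_{i=1}^n\psi_{A,u}(X_i)+R_n(A,u,I).$$
*Then, almost surely,*
$$\sup\big\{|R_n(A,u,I)|:\ A\in\mathcal K,\ \|u\|_q\le\beta,\ \#I\le d+1\big\}=O(r_n).$$

**Corollary 3.2** *Assume Condition A, and let $\hat\Sigma^*$ converge almost surely to a positive definite matrix. Then, almost surely and uniformly in $\|u\|_q\le\beta<1$,*
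$$\hat Q_n(u)-Q(\mathbf X(\hat\alpha),u)=\frac1n\sum_{i=1}^n\psi_{\mathbf X(\hat\alpha),u}(X_i)+O(r_n).$$
*The same is true for every selection rule whose criterion value in (2.2) stays bounded almost surely.*

**Proposition 3.3** *Assume Condition A with $1\le p<3/2$, and fix $A$, $u$ and $I$. Then $n^{(2p+1)/4}R_n(A,u,I)$ is tight, and none of its limit distributions has an atom at zero.*

So the power of $n$ in Theorem 3.1 is sharp for $p<3/2$. In particular, the rate in Theorem 3.2 of Chakraborty (2001) is incorrect for $1<p<3/2$, even for normal data. For $p=1$, for $p>3/2$, and for $p=3/2$ with $d=2$, our uniform rate is smaller than the pointwise rate stated there. For $p=3/2$ with $d\ge3$ it is larger by a factor $\log\log n$. We do not claim that the logarithmic factors are optimal.

### 3.2 Limit Laws Under Selection

The centring in Corollary 3.2 is random, so we need the behaviour of $\mathbf X(\hat\alpha)$. Let $\Sigma$, with $\det\Sigma=1$, be the shape matrix estimated by $\hat\Sigma^*$. Let $\mathcal S$ be the space of symmetric matrices with trace zero. Its dimension is $m=(d-1)(d+2)/2$, so $\kappa=(d+1)/m$. The polar decomposition gives
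$$\Sigma^{-1/2}\mathbf X(\alpha)=\rho_\alpha e^{S_\alpha}\Gamma_\alpha,\qquad \Sigma^{-1/2}\hat\Sigma^*\Sigma^{-1/2}=e^{2T_n},$$
with $\rho_\alpha>0$, $S_\alpha,T_n\in\mathcal S$ and $\Gamma_\alpha$ orthogonal.

**Condition B.** If $d\ge5$, $T_n=O_P(n^{-1/2})$. If $d\le4$, $E|X|^4<\infty$ and $\hat\Sigma$ is the sample covariance matrix.

Let $\Gamma$ be a random orthogonal matrix whose density with respect to Haar measure is proportional to
$$w(G)=\int_0^\infty\rho^{d^2-1}\int h(x)\prod_{j=1}^dh(x+\rho\Sigma^{1/2}Ge_j)\,dx\,d\rho ,$$
where $e_1,\dots,e_d$ is the standard basis. Under (3.1), $w$ is finite, continuous and positive. Let $W$ be spherically symmetric in $\mathcal S$ with $P(|W|>x)=\exp(-\lambda x^m)$. The constant $\lambda>0$ is given in Lemma 5.4.

**Theorem 3.4** *Assume (3.1) and Condition B. For every square integrable vector-valued function $f$,*
$$\big(n^\kappa(S_{\hat\alpha}-T_n),\ \Gamma_{\hat\alpha},\ \mathbb G_nf\big)\Rightarrow(W,\Gamma,\mathbb Gf),$$
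*where $\mathbb Gf\sim N(0,\operatorname{Cov}f(X))$ and the three limits are independent.*

Lemma 5.4 also shows that $\min_\alpha|S_\alpha|$ has exact order $n^{-\kappa}$. Hence, when $d\ge5$, no rule for choosing a frame makes $\mathbf X^*(\alpha)\mathbf X^*(\alpha)^T$ a $\sqrt n$-consistent estimate of $\Sigma$.

**Theorem 3.5** *Assume (3.1) and Conditions A and B, and fix $u$. Put $A_n=\mathbf X(\hat\alpha)$ and $A_\infty=\Sigma^{1/2}\Gamma$. Then*
$$\Big(\hat Q_n(u),\ \sqrt n\,V(A_n,u)^{-1/2}\{\hat Q_n(u)-Q(A_n,u)\},\ V(A_n,u)\Big)\Rightarrow\big(Q(A_\infty,u),\ Z,\ V(A_\infty,u)\big),$$
*where $Z\sim N(0,I_d)$ is independent of $\Gamma$.*

Thus the normal approximation derived for a fixed frame survives the search, provided it is centred at the random quantity $Q(A_n,u)$. For $p=2$ the orientation of the frame is irrelevant, and the natural target is $Q_\Sigma(u)=Q(\Sigma^{1/2},u)$. Let $L_u$ be the derivative at $0$ of the map $S\mapsto Q(\Sigma^{1/2}e^S,u)$ on $\mathcal S$.

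**Theorem 3.6** *Let $p=2$, assume (3.1), and fix $u$.*

*(a) If $d\le4$ and $T_n=P_n\chi+o_P(n^{-1/2})$ for some centred square integrable $\chi$, then*
$$\hat Q_n(u)-Q_\Sigma(u)=P_n(\psi_{\Sigma^{1/2},u}+L_u\chi)+o_P(n^{-1/2}).$$

*(b) If $d\ge5$ and $T_n=O_P(n^{-1/2})$, then $n^\kappa\{\hat Q_n(u)-Q_\Sigma(u)\}\Rightarrow L_uW$.*

## 4 Applications

For elliptical distributions these limits can be described further.

**Corollary 4.1** *Under the assumptions of Theorem 3.5, let $\Sigma^{-1/2}(X-\theta)$ have a spherically symmetric density $h_0$. Then $\Gamma$ is Haar distributed, and the following hold.*

*(a) $\sqrt n\{\hat Q_n(0)-\theta\}\Rightarrow N(0,c_p\Sigma)$, where $c_pI_d$ is the asymptotic covariance matrix of the ordinary $l_p$-median under $h_0$.*

*(b) If $p\ne2$, then for all sufficiently small $u\ne0$, $\hat Q_n(u)$ converges in distribution to a nonconstant random vector. It is therefore not consistent for any parameter.*

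*(c) If $p=2$, $u\ne0$ and $h_0$ is radially nonincreasing, then $\hat Q_n(u)$ is $\sqrt n$-consistent for $Q_\Sigma(u)$ if and only if $d\le4$. For $d\ge5$ its exact rate is $n^{-\kappa}$ and its limit distribution is not normal.*

Part (a) shows that the selected median attains, unconditionally, the efficiency that motivated the rule (2.2). Parts (b) and (c) concern the noncentral quantiles from which contours are drawn. For example, with normal data and $p=2$, the rate is $n^{-3/7}$ in dimension five and $n^{-11/54}$ in dimension ten.

## 5 Appendix: The Proofs

Below, $(A,Q)$ ranges over an arbitrary compact set with $A$ invertible, and $Y=A^{-1}(X-Q)$. Constants $C,c>0$ are uniform on that set and may change from line to line. Outer probability is used where necessary. Condition A is in force up to the end of the proof of Proposition 3.3.

Put $\delta_n=(\log\log n/n)^{1/2}$ and
$$\Omega_\eta(y)=\sup\{|\varphi(y+z)-\varphi(y)|:\ |z|\le\eta(1+|y|)\}.$$
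Moving $(A,Q)$ by at most $\eta$ changes $\varphi(Y)$ by at most $\Omega_{C\eta}(Y)$.

**Lemma 5.1** *For $0<\eta\le1/4$ we have $E\Omega_\eta(Y)\le C\eta$ and $E\Omega_\eta(Y)^2\le C\sigma(\eta)^2$, where*
$$\sigma(\eta)^2=\eta^{2p-1}\quad(p<3/2),\qquad \sigma(\eta)^2=\eta^2\{\log(1/\eta)\}^\ell\quad(p\ge3/2).$$
*For $p<2$ the bounds also hold with the weight $(1+|x|)^{-a}$ in place of $h$.*

*Proof.* For $|y|=1$ and $|z|\le\tau\le1/2$, the difference $|\varphi(y+z)-\varphi(y)|$ is at most
$$C\tau\ \ (p\ge2),\qquad C\tau\sum_l(|y_l|+\tau)^{p-2}\ \ (1<p<2),\qquad C\sum_l\mathbf 1\{|y_l|\le\tau\}\ \ (p=1).$$
The mean of this bound over the unit sphere is $O(\tau)$. Its mean square is $O(\tau^{2p-1})$, $O(\tau^2\log(1/\tau))$ or $O(\tau^2)$ according as $p<3/2$, $p=3/2$ or $p>3/2$. For $\tau>1/2$ we use the boundedness of $\varphi$.

Since $\varphi$ is homogeneous of degree zero, at radius $\rho$ these bounds apply with $\tau=\eta(1+\rho)/\rho$. For $\rho\le1$ the density is bounded, and integration against $\rho^{d-1}d\rho$ gives the stated orders. For $\rho>1$ we have $\tau\le2\eta$. There we use the pointwise bound if $p\ge2$, and (3.1) if $p<2$. □

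**Lemma 5.2** *Let $M(A,Q)=E\varphi(Y)$.*

*(i) $D$ is continuous and positive definite, $\operatorname{Cov}\varphi(Y)$ is nonsingular, and for small $t$*
$$|M(A,Q+t)-M(A,Q)+D(A,Q)A^{-1}t|\le C|t|^2\big[1+\mathbf 1\{d=2\}\log(1/|t|)\big].\tag{5.1}$$

*(ii) $Q(A,u)$ is the unique solution of $M(A,Q)+v(A,u)=0$, and it is continuous in $(A,u)$.*

*(iii) If $p>3/2$ and $d\ge3$, then $E|\Psi(Y)|^s\le C$ for some $s>2$, and $(A,Q)\mapsto\Psi(Y)$ is Hölder continuous into $L^2$.*

*Proof.* (i) Let $p>1$. Then
$$|\Psi(y)|\le C|y|^{-1}\sum_l(|y_l|/|y|)^{\min(p-2,0)}.$$
Polar integration gives
$$E|\Psi(Y)|^s\le C\quad\text{whenever }1\le s<d\text{ and }s(2-p)<1.\tag{5.2}$$
Some $s>1$ qualifies, so $D$ is continuous by uniform integrability. The function $\varphi$ is absolutely continuous along almost every line in a given direction. Fubini's theorem therefore gives $\partial M/\partial Q=-DA^{-1}$.

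When no coordinate of $y$ vanishes, $\Psi(y)$ is nonnegative definite with kernel $\mathbb Ry$, by the Cauchy–Schwarz inequality. Hence $D$ is positive definite. For $b\neq0$ the gradient $\Psi(y)b$ of $b^T\varphi(y)$ is nonzero almost everywhere, so $b^T\varphi(Y)$ is not constant.

For $p=1$ the same conclusions hold because the marginal densities of $Y$ are continuous and positive, and all sign patterns have positive probability.

To prove (5.1) we bound the increments of $D$. If $p<2$, then
$$\partial M/\partial Q=\int\varphi\{A^{-1}(x-Q)\}\nabla h(x)^Tdx,$$
which is Lipschitz in $Q$ by Lemma 5.1. If $p\ge2$, the region $|Y|\le4|z|$ contributes $O(|z|^{d-1})$ to $E|\Psi(Y+z)-\Psi(Y)|$. The remaining region contributes at most
$$|z|\int_0^1E\big[|\nabla\Psi(Y+\omega z)|\,\mathbf 1\{|Y+\omega z|>3|z|\}\big]d\omega\le C|z|\Big(1+\int_{|z|}^1\rho^{d-3}d\rho\Big).$$
Here $\nabla\Psi$ is homogeneous of degree $-2$. On the unit sphere it is bounded if $p=2$ or $p\ge3$. It is integrable there if $2<p<3$, in which case (3.1) controls the radii above one.

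(ii) The population criterion has gradient $-A^{-T}(M+v)$ and positive definite Hessian $A^{-T}DA^{-1}$. For $\|u\|_q\le\beta$ and any $L$, it is at least
$$\{1-\beta-2P(|X|>L)\}\|A^{-1}Q\|_p-C_L.$$
So the minimizer exists, is unique and is locally bounded in $(A,u)$. Its continuity follows from that of $M$ and $v$.

(iii) Now (5.2) allows some $s>2$. Let $Y'$ correspond to a pair within distance $\zeta$ of $(A,Q)$. For a small $b>0$, consider the event that $|Y|\ge\zeta^b$ and, if $p<2$, also $\min_l|Y_l|\ge\zeta^b|Y|$. Its complement has probability $O(\zeta^b)$.

On this event $|Y'-Y|\le C\zeta^{1-b}|Y|$. Near the unit sphere $\Psi$ is Hölder continuous if $p\ge2$, and $|\nabla\Psi(y)|\le C(\min_l|y_l|)^{-2}$ if $p<2$. By homogeneity, $|\Psi(Y')-\Psi(Y)|\le C\zeta^c$ on the event, provided $b$ is small. On the complement apply Hölder's inequality and (5.2). □

**Lemma 5.3** *The functions $\varphi\{A^{-1}(\cdot-Q)\}$ form a Donsker class, on which $\sup|P_n-P|=O(\delta_n)$ almost surely. Put*
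$$g_{A,Q,t}(x)=\varphi\{A^{-1}(x-Q-t)\}-\varphi\{A^{-1}(x-Q)\}.$$
*For every $K$, almost surely,*
$$\sup_{A,Q,\,|t|\le K\delta_n}|(P_n-P)g_{A,Q,t}|=O(r_n).$$

*Proof.* We argue coordinatewise. By Lemma 5.1, an $\eta$-net of pairs $(A,Q)$ yields brackets of $L^2$ size $O(\eta^{1/2})$. The bracketing numbers are thus polynomial, and the class is Donsker (van der Vaart 1998, Theorem 19.5). A uniformly bounded Donsker class satisfies $\sup|P_n-P|=O(\delta_n)$ almost surely (Dudley and Philipp 1983).

For the last assertion take $N=2^k$ and $\delta=2K\delta_N$, and put
$$\|g\|_*=\max_{n\le N}\Big|\sum_{i\le n}\{g(X_i)-Pg\}\Big|.$$
It suffices to show that $\sup_{A,Q,|t|\le\delta}\|g_{A,Q,t}\|_*=O(Nr_N)$ outside events whose probabilities are summable in $k$. We use two standard inequalities.

(I) By Bernstein's maximal inequality, $\|g\|_*\le C\{(NxPg^2)^{1/2}+x\|g\|_\infty\}$ with probability at least $1-2e^{-x}$.

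(II) Let $0\le f\le C$ and $Pf\le N^{-1-c}$. By Chernoff's bound, for each $J$ there is a constant $J'$ such that $\sum_{i\le N}f(X_i)\le J'$ with probability at least $1-N^{-J}$, for all large $N$.

Take an $N^{-2}$-net of the triples $(A,Q,t)$, which we call the fine net. It has polynomially many points. Each $g$ differs from the function at its nearest net point by at most a sum of two terms $\Omega_{CN^{-2}}$ attached to that net point. By Lemma 5.1 and (II), passing to the fine net costs $O(1)$. On the net, (I) with $x=C\log N$ gives
$$\|g\|_*\le C\{\sigma(\delta)(N\log N)^{1/2}+\log N\}.$$
This is $O(Nr_N)$ unless $p>3/2$ and $d\ge3$.

In that remaining case write
$$g_{A,Q,t}(X)=-\int_0^1\Psi(Y-\omega A^{-1}t)A^{-1}t\,d\omega .$$
Lemma 5.2(iii) gives $\|g\|_{L^s}\le C\delta$. It also gives $\|g-g'\|_{L^2}\le C\delta\zeta^c$ when the parameters $(A,Q,t/\delta)$ of $g$ and $g'$ are within distance $\zeta$.

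Let $\bar g$ be $g$ clipped at $\pm1/\log N$. Since $s>2$,
$$P|g-\bar g|\le C(\delta\log N)^s\le N^{-1-c'}$$
for some $c'>0$. By (II), replacing $g$ with $\bar g$ on the fine net costs $O(1)$.

Now take a coarse net of mesh $\zeta=(\log N)^{-1/c}$ in $(A,Q,t/\delta)$. Its size is at most a power of $\log N$. On it, (I) with $x=C\log\log N$ gives $\|\bar g\|_*=O(\log\log N)$, outside an event of probability $O(k^{-2})$.

Finally, the clipped functions at a fine point and at its nearest coarse point differ by at most $C\delta/\log N$ in $L^2$, and by at most $2/\log N$ uniformly. So (I) with $x=C\log N$ bounds all these differences by $O(1)$ in $\|\cdot\|_*$. □

**Proof of Theorem 3.1.** All bounds are almost sure and uniform in $(A,u,I)$. Write $Q_0=Q(A,u)$, $v=v(A,u)$, $D=D(A,Q_0)$ and
$$F_n(Q)=n^{-1}\sum_{i\notin I}\big[\varphi\{A^{-1}(X_i-Q)\}+v\big].$$
Then $-nA^{-T}F_n(Q)$ is a subgradient of (2.1). By Lemma 5.3, $F_n(Q)=M(A,Q)+v+O(\delta_n)$ for $|Q-Q_0|\le1$. By (5.1), for $|t|=K\delta_n$ and large $n$,
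$$-t^TA^{-T}F_n(Q_0+t)\ge(cK^2-CK)\delta_n^2,$$
where $c$ and $C$ do not depend on $K$. Take $K$ so large that the right side is positive. By convexity, every minimizer $\hat Q$ satisfies $|\hat Q-Q_0|\le K\delta_n$.

At $\hat Q$ some subgradient of (2.1) vanishes. At most one summand is nondifferentiable there if $p>1$. At most $d^2$ are if $p=1$, since almost surely no hyperplane contains $d+1$ observations. Hence $F_n(\hat Q)=O(1/n)$.

With $t=\hat Q-Q_0$ we have
$$F_n(\hat Q)=F_n(Q_0)+M(A,Q_0+t)-M(A,Q_0)+(P_n-P)g_{A,Q_0,t}+O(1/n).$$
Together with (5.1), this yields
$$DA^{-1}R_n=(P_n-P)g_{A,Q_0,t}+O\big(\delta_n^2[1+\mathbf 1\{d=2\}\log n]\big).\tag{5.3}$$
The last term is $O(r_n)$, and Lemma 5.3 bounds the first. □

**Proof of Corollary 3.2.** The criterion at $\hat\alpha$ is at most its value at $(1;2,\dots,d+1)$, which stays bounded. A bounded criterion makes $\mathbf X^*(\hat\alpha)$ bounded. Since its determinant is $\pm1$, it stays in a compact set of invertible matrices. Apply Theorem 3.1 to a countable family of compact sets that exhausts the invertible matrices. □

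**Proof of Proposition 3.3.** Let $Y=A^{-1}(X-Q_0)$ and
$$f_{n,t}=n^{(2p-1)/4}\{\varphi(Y-t/\sqrt n)-\varphi(Y)\}.$$
By Theorem 3.1 and (5.3),
$$n^{(2p+1)/4}DA^{-1}R_n=\mathbb G_nf_{n,t_n}+o_P(1),\qquad t_n=D^{-1}\mathbb G_n\varphi(Y)+o_P(1).$$

For $t$ in a fixed ball, Lemma 5.1 shows that the envelopes of $\{f_{n,t}\}$ are bounded in $L^2$. They are also $o(\sqrt n)$ uniformly, because $p<3/2$. The same lemma gives
$$E\sup_{|t'-t|\le\zeta}|f_{n,t'}-f_{n,t}|^2\le C\zeta^{2p-1}.$$
These are the envelope, continuity and entropy conditions of the bracketing central limit theorem for changing classes (van der Vaart 1998, Theorem 19.28). The covariance functions are equicontinuous, so every subsequence has a further subsequence along which they converge. Along it, $t\mapsto\mathbb G_nf_{n,t}$ converges locally uniformly in distribution to a continuous centred Gaussian process $B$.

Since $E|f_{n,t}|=O(n^{(2p-3)/4})\to0$, the process $B$ is independent of the limit $\xi$ of $t_n$. By Lemma 5.2(i), $\xi$ is a nondegenerate normal vector.

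Consider the event that $Y_1$ lies between $0$ and $t_1/\sqrt n$ while $Y_2,\dots,Y_d\in[1,2]$. It has probability at least $c|t_1|/\sqrt n$. On it, the increment of $\varphi_1$ has absolute value at least $c(|t_1|/\sqrt n)^{p-1}$. Therefore $\operatorname{Var}B_1(t)>0$ whenever $t_1\ne0$. The limit $AD^{-1}B(\xi)$ thus has no atom at zero. □

For $t\in\mathcal S$, let $\alpha(t)$ minimize $\operatorname{tr}(e^{2S_\alpha}e^{-2t})$, and put
$$Z_n(t)=\big(n^\kappa(S_{\alpha(t)}-t),\ \Gamma_{\alpha(t)}\big).$$
Then $\hat\alpha=\alpha(T_n)$. By the arithmetic–geometric mean inequality, $\operatorname{tr}(e^{2S}e^{-2t})\ge d$, with equality only at $S=t$. Taylor's formula at this minimum gives
$$\operatorname{tr}(e^{2S}e^{-2t})-d=(2+o(1))|S-t|^2\qquad(S,t\to0).\tag{5.4}$$
For small $t$, the left side is bounded away from zero when $S$ is.

In the coordinates $\rho e^SG$, Lebesgue measure on matrices has the form $\rho^{d^2-1}J(S)\,d\rho\,dS\,dG$. Here $dG$ is Haar probability measure and $J$ is continuous and positive.

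**Lemma 5.4** *Assume (3.1). Let $t_n^1,t_n^2\to0$ be non-random, with $n^\kappa|t_n^1-t_n^2|\to\infty$. Then the point processes*
$$\big\{(n^\kappa(S_\alpha-t_n^i),\Gamma_\alpha)\big\}_\alpha,\qquad i=1,2,$$
*converge to independent Poisson processes with intensity $J(0)w(G)\,dS\,dG/d!$. Let $\lambda$ be the mass that this intensity gives to $\{|S|\le1\}$. Then $Z_n(t_n^1)$ and $Z_n(t_n^2)$ converge to independent copies of $(W,\Gamma)$, with $W$ independent of $\Gamma$. The same limits hold if $h$ is replaced by $h(1+f/\sqrt n)$, where $f$ is bounded and $Pf=0$.*

*Proof.* The matrix $\Sigma^{-1/2}\mathbf X(\alpha)$ has density
$$k(B)=\int h(x)\prod_jh(x+\Sigma^{1/2}Be_j)\,dx .$$
It is continuous because $h\in L^{d+1}$, and $k(0)>0$. If $B=\rho e^SG$ with $|S|\le1$, the $d+1$ arguments of $h$ are at mutual distances at least $c\rho$. All but at most one then have norm at least $c\rho/2$, so $k(B)\le C(1+\rho)^{-ad}$.

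Since $a>d$, the function $\int\rho^{d^2-1}k(\rho e^SG)\,d\rho$ is continuous in $(S,G)$ near $S=0$. It equals $w(G)>0$ at $S=0$. There are asymptotically $n^{d+1}/d!$ frames, and $\kappa m=d+1$. So the mean measures converge to the stated intensity.

By Kallenberg's (1973) criterion, it remains to prove that the void probabilities converge to the Poisson ones. Fix bounded Borel sets $U^1,U^2$. Let $E_\alpha$ be the event that, for $i=1$ or $i=2$, the point of $\alpha$ in the $i$-th process lies in $U^i$. For large $n$ the two alternatives exclude each other. We may add the restriction $1/L\le\rho_\alpha\le L$ to $E_\alpha$, since the expected number of frames thereby discarded is uniformly small for large $L$.

Events attached to disjoint frames are independent. By Theorem 1 of Arratia, Goldstein and Gordon (1989),
$$\Big|P\Big(\bigcap_\alpha E_\alpha^c\Big)-\exp\Big\{-\sum_\alpha P(E_\alpha)\Big\}\Big|\le b_1+b_2 .$$
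Here $b_1$ is the sum of $P(E_\alpha)P(E_{\alpha'})$ over overlapping pairs, and $b_2$ is the sum of $P(E_\alpha\cap E_{\alpha'})$ over distinct overlapping pairs. Clearly $b_1=O(1/n)$.

To bound $b_2$, put $\varepsilon=n^{-\kappa}$. Under the $i$-th alternative, apply the map $e^{-t_n^i}\Sigma^{-1/2}$ to the observations. The frame becomes a simplex within $O(\varepsilon)$ of one with $d$ orthogonal edges of length $\rho_\alpha$ at its origin. The other edges of that simplex have length $\sqrt2\rho_\alpha$, so the origin is identifiable. Hence two frames on the same index set but with different origins contribute nothing to $b_2$ for large $n$.

Now condition on $k$ vertices of a frame, $1\le k\le d$, and add the others one at a time. Suppose that $j\ge2$ vertices have been placed compatibly with the event. They determine the scale to within $O(\varepsilon)$, and so the squared distances from the next vertex to all $j$ of them are prescribed to within $O(\varepsilon)$.

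The differences of these squared distances confine the projection of the new vertex on the $(j-1)$-dimensional affine hull of the old ones to a set of diameter $O(\varepsilon)$. Its distance from that hull is then confined to an interval of length $O(\varepsilon)$, bounded away from zero and infinity. These bounds are uniform because the simplex is uniformly nondegenerate. As $h$ is bounded, this step has probability $O(\varepsilon^j)$.

Multiplying over $j=\max(k,2),\dots,d$ bounds the conditional probability of the event by $C\varepsilon^{m-m_k}$, where $m_1=0$ and $m_k=k(k-1)/2-1$ for $k\ge2$. Therefore
$$b_2\le C\sum_{k=1}^dn^{2d+2-k}\varepsilon^{2m-m_k}=C\sum_{k=1}^dn^{-k+\kappa m_k}\to0,$$
because $m_k/k<m_{d+1}/(d+1)=1/\kappa$ for $k\le d$.

In each limit process the point with smallest $|S|$ is unique, and it has the law of $(W,\Gamma)$. The assertion about $Z_n$ now follows from (5.4). Replacing $h$ by $h(1+f/\sqrt n)$ multiplies every probability involving one or two frames by $1+O(n^{-1/2})$, so the argument is unaffected. □

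**Proof of Theorem 3.4.** Let $g$ be a bounded continuous function of $(W,\Gamma)$.

*Case $d\ge5$.* Here $T_n=o_P(n^{-\kappa})$. By Lemma 5.4 and (5.4), $\hat\alpha=\alpha(0)$ with probability tending to one. So it suffices to consider $Z_n(0)$.

For bounded centred scalar $f$, put $\Lambda_n=\prod_{i\le n}\{1+f(X_i)/\sqrt n\}$. Then $E\Lambda_n^2$ is bounded and $\log\Lambda_n=\mathbb G_nf-Pf^2/2+o_P(1)$. The last assertion of Lemma 5.4 says that
$$E[g(Z_n(0))\Lambda_n]\to Eg(W,\Gamma).$$
By uniform integrability, every joint subsequential limit satisfies
$$E[g(W,\Gamma)e^{\mathbb Gf}]=Eg(W,\Gamma)\,Ee^{\mathbb Gf}.$$
Apply this to all linear combinations of the coordinates of a bounded vector function. Uniqueness of Laplace transforms gives independence. Approximation in $L^2$ extends this to square integrable $f$.

*Case $d\le4$.* For large $n$, ties in (2.2) have probability zero. Indeed, up to a common factor, the $d$-th powers of the criteria are rational functions of the data. No two of them coincide, because the observations outside two given frames can move $\hat\Sigma^*$ over an open set.

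Fix $0<\gamma<1$ and let $n'=\lfloor(1-\gamma)n\rfloor$. Define $Z_n'(t)$ like $Z_n(t)$, with the same factor $n^\kappa$, but using only frames among the first $n'$ observations. By exchangeability,
$$P\{Z_n(T_n)\ne Z_n'(T_n)\}\le(d+1)(n-n')/n.\tag{5.5}$$

Let $\xi(x)$ be the centred vector of all monomials of degrees one and two in $x$. Then $T_n=\tau(P_n\xi)$, where $\tau$ is smooth near $0$, $\tau(0)=0$, and the derivative $\dot\tau$ at $0$ is nonzero. Write $\sqrt nP_n\xi=U_n'+U_n''$, separating the first $n'$ observations from the rest.

The partial derivatives of $\xi$, taken at all points, span the whole range space. So for some $j$ the polynomial map $(x_1,\dots,x_j)\mapsto\sum_i\xi(x_i)$ has a surjective differential at one point, and hence almost everywhere. A sum of $j$ copies of $\xi(X)$ therefore has a density. Prohorov's theorem states that, under this condition and with finite second moments, the central limit theorem holds in total variation; see Bally and Caramellino (2016) for the multivariate form. Thus the law of $U_n''$ converges in total variation to a normal density $\phi_\gamma$.

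Put $\bar g_\gamma=Eg((1-\gamma)^{-\kappa}W,\Gamma)$ and
$$H_n(z)=g\big(Z_n'(\tau(z/\sqrt n))\big)-\bar g_\gamma,$$
with $H_n(z)=0$ where $\tau$ is undefined. For almost every pair $(z,z')$ we have $\dot\tau(z-z')\ne0$. Since $\kappa>1/2$, for such pairs
$$n^\kappa|\tau(z/\sqrt n)-\tau(z'/\sqrt n)|\to\infty.$$
Lemma 5.4 then gives $E[H_n(z)H_n(z')]\to0$. By dominated convergence, for each $z_0$,
$$\int H_n(z)\phi_\gamma(z-z_0)\,dz\to0\quad\text{in }L^2 .$$

The $H_n$ are uniformly bounded and translation is continuous in $L^1$. So the supremum of this integral over $z_0$ in a compact set tends to zero in probability. The sequence $U_n'$ is tight, and $U_n''$ is independent of the first $n'$ observations. Hence
$$E[g(Z_n'(T_n))\mid X_1,\dots,X_{n'}]=\bar g_\gamma+\int H_n(z)\phi_\gamma(z-U_n')\,dz+o_P(1)=\bar g_\gamma+o_P(1).$$

Deleting the last $n-n'$ summands changes $\mathbb G_nf$ by $O(\sqrt\gamma)$ in $L^2$. Together with (5.5), this shows that for bounded Lipschitz $\tilde g$,
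$$\limsup_n\big|E[g(Z_n(T_n))\tilde g(\mathbb G_nf)]-\bar g_\gamma E\tilde g(\mathbb Gf)\big|\le C\sqrt\gamma .$$
Let $\gamma\to0$. □

**Proof of Theorem 3.5.** By Theorem 3.4, $\mathbf X^*(\hat\alpha)=\Sigma^{1/2}\Gamma_{\hat\alpha}+o_P(1)$. By Lemmas 5.1–5.3, on compact sets the process $A\mapsto\mathbb G_n\psi_{A,u}$ converges weakly to a Gaussian process with continuous paths. Tightness and Theorem 3.4 show that this convergence is joint with that of $\Gamma_{\hat\alpha}$, and that the limits are independent.

Evaluate the process at $\mathbf X^*(\hat\alpha)$ and use Theorem 3.1. Given $\Gamma$, the limit is $N(0,V(A_\infty,u))$. The functions $Q(\cdot,u)$ and $V(\cdot,u)$ are continuous and scale invariant, and $V$ is nonsingular by Lemma 5.2. The result follows. □

**Proof of Theorem 3.6.** For $p=2$, both $Q(A,u)$ and $\psi_{A,u}$ are unchanged when $A$ is multiplied on the right by an orthogonal matrix. The derivative of $\varphi(Y)$ with respect to $A$ is bounded and almost surely continuous. So $M$ is continuously differentiable, and $L_u$ exists by the implicit function theorem. If $S_{\hat\alpha}=o_P(1)$, Theorem 3.1 and the Donsker property give
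$$\hat Q_n(u)-Q_\Sigma(u)=P_n\psi_{\Sigma^{1/2},u}+L_uS_{\hat\alpha}+o_P(n^{-1/2}+|S_{\hat\alpha}|).$$
If $d\ge5$, Theorem 3.4 gives $n^\kappa S_{\hat\alpha}\Rightarrow W$, which proves (b).

If $d\le4$, cover $\{t\in\mathcal S:|t|\le K/\sqrt n\}$ by a fixed number of balls of radius $\zeta/\sqrt n$. Since $\kappa>1/2$, Lemma 5.4 shows that each ball contains some $S_\alpha$ with probability tending to one. As $K$ and $\zeta$ are arbitrary, $\min_\alpha|S_\alpha-T_n|=o_P(n^{-1/2})$. By (5.4), $S_{\hat\alpha}-T_n=o_P(n^{-1/2})$, which proves (a). □

**Proof of Corollary 4.1.** Spherical symmetry makes $w$ constant. For $A=\Sigma^{1/2}G$ with $G$ orthogonal, $Y=A^{-1}(X-\theta)$ has density $h_0$. Invariance under signed permutations of the coordinates gives
$$Q(A,0)=\theta,\qquad D(A,\theta)=c'I_d,\qquad \operatorname{Cov}\varphi(Y)=c''I_d,$$
with constants that do not depend on $G$. Hence $V(A,0)=(c''/c'^2)\Sigma$, and Theorem 3.5 gives (a).

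For (b), we have $Q(A,u)=\theta+Ab(v)$, where $v=v(A,u)$ and $b(v)$ solves $E\varphi(Y-b)+v=0$. By the inverse function theorem,
$$|\Sigma^{-1/2}\{Q(A,u)-\theta\}|=|b(v)|=(1+o(1))|v|/c'\qquad(u\to0).$$
As $G$ varies, $v$ covers the sphere $\{\|v\|_q=\|u\|_q\}$. On this sphere $|v|$ varies by the factor $d^{|1/2-1/q|}>1$. So for small $u\ne0$ the continuous function $G\mapsto Q(\Sigma^{1/2}G,u)$ is not constant. Since $\Gamma$ has full support, Theorem 3.5 gives (b).

For (c), the case $d\le4$ follows from Theorem 3.6(a). For $d\ge5$ we show that $L_u\ne0$. Let $e$ be the unit vector along $\Sigma^{-1/2}u$, and take $S=s(ee^T-I_d/d)$. Then $v(\Sigma^{1/2}e^S,u)=|u|e$.

Split $\Sigma^{-1/2}(X-\theta)$ into its components $Y_1$ along $e$ and $Y'$ orthogonal to $e$. By symmetry, $Q(\Sigma^{1/2}e^S,u)=\theta+b\Sigma^{1/2}e$, where $b=b(s)$ solves
$$F(b,s):=E\frac{b-Y_1}{\{(b-Y_1)^2+e^{2s}|Y'|^2\}^{1/2}}=|u|.$$
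We have $F(0,s)=0$ and $\partial_bF>0$, so $b>0$. Moreover,
$$\partial_sF(b,0)=-\int_0^\infty\!\!\int\frac{z|y'|^2}{(z^2+|y'|^2)^{3/2}}\{h_0(b-z,y')-h_0(b+z,y')\}\,dy'\,dz .$$
The difference in braces is nonnegative because $h_0$ is radially nonincreasing. It cannot vanish almost everywhere, for then $Y_1$ would be symmetric about both $0$ and $b$. Thus $b'(0)>0$, and $L_u\ne0$.

It follows that $L_uW$ is not constant. Since $m>3$, we also have $E\exp(|L_uW|^3)<\infty$, so $L_uW$ is not normal. Theorem 3.6(b) completes the proof. □
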